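# The Flow Map of the Gaussian Schrödinger Bridge Has No General Closed Form beyond Dimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginals and the drift of the Schrödinger bridge between two Gaussian measures are known explicitly. We ask whether the same holds for its *probability flow*, the deterministic map that carries samples along these marginals. We prove that this flow has a closed form at every noise level if and only if the two covariances split into common blocks of size at most two. Each such block requires at most one elliptic integral. For every other pair, at most finitely many noise levels admit a formula built from algebraic functions, exponentials and integrals, and the differential Galois group is generically the full orthogonal group. Exceptional noise levels do exist: using the icosahedral group, we construct an indecomposable three-dimensional bridge whose flow is algebraic.

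## 1 Introduction

A Schrödinger bridge (SB) can be sampled by simulating its SDE, or by integrating an ordinary differential equation with the same marginals. The second method, the probability flow, provides deterministic encodings and likelihoods (Chen et al., 2022).

For Gaussian endpoints, the coupling (Janati et al., 2020), the marginals (Mallasto et al., 2021) and the SDE (Bunne et al., 2023) are all explicit. A key step of Bunne et al. is to solve the Lyapunov equation along the bridge. Their solution is exactly the velocity matrix of the probability flow, so one linear differential equation separates their formulas from the flow map. This paper decides when that equation can be integrated. Our **contributions** are as follows.

1. We characterize the pairs of covariances whose flow has a closed form at all noise levels, and we give the formula. For any other pair, a closed form exists for at most finitely many noise levels (Theorem 3). No genericity is assumed.
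2. We identify the obstruction. The flow is a Fuchsian system whose Galois group is generically $O(d,\mathbb C)$ (Theorems 1 and 4).
3. We show that "finitely many" cannot be improved to "none" (Theorem 5).

## 2 Preliminaries

### 2.1 Gaussian Schrödinger Bridges

Fix positive definite $d\times d$ matrices $\Sigma,\Sigma'$ and a noise level $\varepsilon=\sigma^2>0$. Write $\bar t=1-t$ and

$$C=\big(\Sigma\Sigma'+\tfrac{\varepsilon^2}{4}I\big)^{1/2}-\tfrac\varepsilon2I,\qquad\text{so that}\qquad C^2+\varepsilon C=\Sigma\Sigma'. \tag{1}$$

We use Lemma B.1 and Theorem 3 of Bunne et al. (2023). The SB from $\mathcal N(0,\Sigma)$ to $\mathcal N(0,\Sigma')$ with reference $\sigma\mathbb W_t$ has marginals $\mathcal N(0,\Sigma_t)$ and drift $(L_t-\frac\varepsilon2\Sigma_t^{-1})x$, where

$$\Sigma_t=\bar t^2\Sigma+t^2\Sigma'+t\bar t\,(C+C^\top+\varepsilon I),\tag{2}$$

$$L_t=\big(t\Sigma'-\bar t\Sigma+\bar tC^\top-tC+\tfrac\varepsilon2(\bar t-t)I\big)\Sigma_t^{-1}.\tag{3}$$

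The matrix $L_t$ is symmetric, and it is the unique solution of $L_t\Sigma_t+\Sigma_tL_t=\dot\Sigma_t$. Nonzero means only add a translation. The other reference processes of that paper reduce to this one by an affine change of space and a change of time.

### 2.2 Closed Forms

A function has a *closed form* if it is Liouvillian. This means that it lies in a field obtained from $\mathbb C(t)$ by finitely many adjunctions of algebraic functions, integrals, and exponentials of integrals. Matrix square roots, eigendecompositions, matrix exponentials and elliptic integrals are therefore all allowed.

We rely on three classical facts. The first two are Theorems 5.8 and 1.43 of van der Put and Singer (2003).

- **Density.** The differential Galois group $G$ of a Fuchsian system is the Zariski closure of its monodromy group $\Gamma$.
- **Solvability.** A fundamental matrix is Liouvillian if and only if the identity component $G^0$ is solvable.
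- **Jordan's theorem.** A finite subgroup of $GL(d,\mathbb C)$ has an abelian normal subgroup of index at most a constant $J(d)$.

## 3 The Flow Problem and Analysis Overview

Subtracting $\frac\varepsilon2$ times the score from the drift leaves the velocity $L_tx$. The flow map of the bridge is thus the solution of

$$\dot\Phi_t=L_t\Phi_t,\qquad\Phi_0=I.\tag{PF}$$

It satisfies $\Phi_t\Sigma\Phi_t^\top=\Sigma_t$. We ask when $t\mapsto\Phi_t$ has a closed form. Restricting attention to endpoints would not help: $\Phi_t$ is itself the endpoint map of the bridge from $\Sigma$ to $\Sigma_t$ at noise level $t\varepsilon$.

**Technical challenges; related work.** The difficulty is that the matrices $L_t$ need not commute. Three lines of work come closest.

- **Explicit bridges.** The Gaussian formulas have been extended to general linear references (Akyildiz et al., 2024; Zhang and Stumpf, 2025). These formulas describe the stochastic process and leave (PF) unintegrated.
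- **Explicit flows.** Gaussian flow maps are known for diffusion models (Khrulkov et al., 2023; Pierret and Galerne, 2024) and for interpolants with independent endpoints (Hertrich et al., 2025; Peyré, 2025; Tsimpos et al., 2026). In those cases a fixed linear change of variables separates the coordinates. For general Gaussian couplings, Hertrich et al. give the velocity field.
- **Holonomy.** Equation (PF) is the horizontal lift of $\Sigma_t$ in the Bures–Wasserstein geometry. Abdelgalil and Georgiou (2024) show that lifts of arbitrary loops produce every rotation. This does not decide whether the lift of a prescribed curve is explicit.

To our knowledge, neither a formula nor an obstruction was known for non-commuting $\Sigma,\Sigma'$.

**Our approach.** We continue (PF) to complex time, where its monodromy is generated by involutions. For an irreducible pair with $d\ge3$, a Riemann–Hurwitz count shows that a large abelian normal subgroup could only come from an elliptic curve. The symmetry of $L_t$ excludes that curve. Outside finitely many noise levels, a closed form then forces a finite group of bounded order, which we rule out by counting invariant tensors at large noise.

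## 4 The Fuchsian Structure of the Flow

Set $A=C\Sigma'^{-1}$ and $B=C^{-1}\Sigma$. These are regression matrices of the bridge: $\mathbb E[X_0|X_1]=AX_1$ and $\mathbb E[X_1|X_0]=B^{-1}X_0$.

**Theorem 1.** *For each $\varepsilon$, the map $(\Sigma,\Sigma')\mapsto(A,B)$ is a bijection onto the symmetric pairs with $0\prec A\prec B$, and it preserves common invariant subspaces. With $z=-t/\bar t$, we have $\Phi_t=\bar t\,Y(z)$, where*

$$Y'=R(z)Y,\qquad R(z)=\tfrac12\big[(z-A)^{-1}+(z-B)^{-1}\big],\qquad Y(0)=I.\tag{4}$$

*The matrix $K(z)=(z-B)^{-1}-(z-A)^{-1}$ is invertible, and $Y^\top KY$ is constant.*

The two resolvents correspond to the two Riccati equations of covariance steering (Chen et al., 2016). From now on, $\Gamma$ and $G$ are the groups of (4). They preserve the symmetric form $K(0)$, so $G\subseteq O(d,\mathbb C)$.

**A first consequence.** The flow generally differs from the Brenier map $T$, the positive definite solution of $T\Sigma T=\Sigma'$.

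**Proposition 2.** *We have $\Phi_1=T+O(\varepsilon^2)$ as $\varepsilon\to0$, and $\Phi_1\to\Sigma'^{1/2}\Sigma^{-1/2}$ as $\varepsilon\to\infty$. If the covariances commute, then $\Phi_1=T$ for all $\varepsilon$. Otherwise $\Phi_1=T$ for at most finitely many $\varepsilon$.*

Both statements are proved in Appendix A.

## 5 Closed Forms of the Flow

### 5.1 Main Result

Call $(\Sigma,\Sigma')$ *planar* if $\mathbb R^d$ is an orthogonal sum of common invariant subspaces of dimension at most two. Call it *irreducible* if it has no nonzero proper common invariant subspace in $\mathbb R^d$.

**Theorem 3.** *Let $\Sigma,\Sigma'$ be arbitrary positive definite matrices.*

1. *If the pair is planar, then $\Phi_t$ has a closed form for every $\varepsilon$. On each block,*
$$\Phi_t=\Sigma_t^{1/2}\exp\left((C^\top-C)\int_0^t\frac{ds}{\operatorname{tr}\Sigma_s+2\sqrt{\det\Sigma_s}}\right)\Sigma^{-1/2}.\tag{5}$$
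2. *If the pair is not planar, then $\Phi_t$ has a closed form for at most finitely many $\varepsilon$.*

On a block of size two, $\det\Sigma_s$ is a polynomial of degree at most four, so the integral is elliptic or elementary. The proof is in Appendix B.

When the singular points are distinct, we can also identify the group.

**Theorem 4.** *Let the pair be irreducible, with $d\ge3$. If $A$ and $B$ together have $2d$ distinct eigenvalues, then $G$ is $O(d,\mathbb C)$ or one of the Coxeter groups $H_3,H_4,F_4,E_6,E_7,E_8$. Consequently:*

1. *For $d=5$ and $d\ge9$, there is no closed form at any such noise level.*
2. *For every $d\ge3$, if $\Sigma$ and $\Sigma'$ have simple spectra, then $G=O(d,\mathbb C)$ for all but finitely many $\varepsilon$.*

The proof is in Appendix C.

### 5.2 An Icosahedral Bridge

The finite exceptional set in Theorem 3 can be nonempty.

**Theorem 5.** *There is an irreducible pair of $3\times3$ covariances whose flow at $\varepsilon=1$ is an algebraic function of $t$.*

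Appendix D reduces a two-parameter family of bridges to the linear systems of three-dimensional Frobenius manifolds (Dubrovin, 1996). It then shows that this family meets the great icosahedron solution of Painlevé VI, found by Dubrovin and Mazzocco (2000).

## 6 Conclusion and Future Work

The law of a Gaussian bridge is explicit in every dimension, but its deterministic trajectories admit a general formula only in dimensions one and two. Formula (5) supplies an exact non-commuting benchmark for flow-based SB solvers.

**Limitations.** We do not classify the exceptional noise levels. In our example $A$ and $B$ share eigenvalues, and we do not know whether the six finite groups in Theorem 4 occur. We also leave open whether the exceptional set in Proposition 2 is always empty.

## References

- M. Abdelgalil and T. T. Georgiou. The holonomy of optimal mass transport: the Gaussian-linear case. arXiv:2408.14707, 2024.
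- O. D. Akyildiz, P. Del Moral, and J. Míguez. Gaussian entropic optimal transport: Schrödinger bridges and the Sinkhorn algorithm. arXiv:2412.18432, 2024.
- C. Bunne, Y.-P. Hsieh, M. Cuturi, and A. Krause. The Schrödinger bridge between Gaussian measures has a closed form. *AISTATS*, 2023.
- T. Chen, G.-H. Liu, and E. A. Theodorou. Likelihood training of Schrödinger bridge using forward-backward SDEs theory. *ICLR*, 2022.
- Y. Chen, T. T. Georgiou, and M. Pavon. Optimal steering of a linear stochastic system to a final probability distribution, Part I. *IEEE Trans. Automat. Control*, 61, 2016.
- P. Deligne. La conjecture de Weil II. *Publ. Math. IHÉS*, 52, 1980.
- B. Dubrovin. Geometry of 2D topological field theories. *Lecture Notes in Math.*, 1620, 1996.
- B. Dubrovin and M. Mazzocco. Monodromy of certain Painlevé-VI transcendents and reflection groups. *Invent. Math.*, 141, 2000.
- J. Hertrich, A. Chambolle, and J. Delon. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.
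- H. Janati, B. Muzellec, G. Peyré, and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *NeurIPS*, 2020.
- N. M. Katz. Larsen's alternative, moments, and the monodromy of Lefschetz pencils. In *Contributions to Automorphic Forms, Geometry, and Number Theory*, 2004.
- V. Khrulkov, G. Ryzhakov, A. Chertkov, and I. Oseledets. Understanding DDPM latent codes through optimal transport. *ICLR*, 2023.
- A. Mallasto, A. Gerolin, and H. Q. Minh. Entropy-regularized 2-Wasserstein distance between Gaussian measures. *Information Geometry*, 2021.
- G. Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.
- E. Pierret and B. Galerne. Diffusion models for Gaussian distributions: exact solutions and Wasserstein errors. arXiv:2405.14250, 2024.
- M. van der Put and M. F. Singer. *Galois Theory of Linear Differential Equations*. Springer, 2003.
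- M. F. Singer. Liouvillian solutions of $n$-th order homogeneous linear differential equations. *Amer. J. Math.*, 103, 1981.
- P. Tsimpos, D. Sharp, and Y. Marzouk. One-step generative flows from unpaired data: existence and obstructions. arXiv:2604.15439, 2026.
- S. Y. Zhang and M. P. H. Stumpf. Learning non-equilibrium diffusions with Schrödinger bridges: from exactly solvable to simulation-free. arXiv:2505.16644, 2025.

## Appendix A: The Fuchsian Structure

### A.1 Proof of Theorem 1

We have $C=f(\Sigma\Sigma')$ for a function $f$ that is positive on $(0,\infty)$. Hence

$$A=\Sigma'^{-1/2}f(\Sigma'^{1/2}\Sigma\Sigma'^{1/2})\Sigma'^{-1/2}\succ0.$$

Equation (1) gives

$$B-A=\varepsilon\Sigma'^{-1},\qquad\Sigma=A\Sigma'B.\tag{6}$$

Conversely, if $0\prec A\prec B$, then (6) defines $\Sigma'\succ0$ and $\Sigma=\varepsilon(A^{-1}-B^{-1})^{-1}\succ0$. The matrix $A\Sigma'$ has positive spectrum and solves the quadratic equation in (1), so it equals $C$. By (1) and (6), the two pairs generate the same matrix algebra.

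Put $A_t=tI+\bar tA$ and $B_t=tI+\bar tB$. Then (2) and (6) give $\Sigma_t=A_t\Sigma'B_t$, and therefore

$$\dot\Sigma_t=(\dot A_tA_t^{-1})\Sigma_t+\Sigma_t(\dot B_tB_t^{-1}).$$

Both matrices in parentheses are symmetric. Averaging this identity with its transpose shows that $L_t$ is their mean. Substituting $A_t=\bar t(A-z)$ and $B_t=\bar t(B-z)$ gives (4).

Finally, $K=(z-B)^{-1}(B-A)(z-A)^{-1}$ is invertible, and

$$RK+KR=(z-B)^{-2}-(z-A)^{-2}=-K'.\qquad∎$$

### A.2 Proof of Proposition 2

By (1) and (2), $\Sigma_t$ is analytic in $\varepsilon^2$ on a neighborhood of $[0,\infty)$. So are $L_t$ and $\Phi_1$. At $\varepsilon=0$ we have $A=B=T^{-1}$ and $\Phi_t=A_tA^{-1}$, which gives the first limit.

As $\varepsilon\to\infty$,

$$A=\Sigma/\varepsilon+O(\varepsilon^{-3}),\qquad B^{-1}=\Sigma'/\varepsilon+O(\varepsilon^{-3}).\tag{7}$$

On $[-1,0]$, write $Y=(A-z)^{1/2}WA^{-1/2}$. Then $W(0)=I$ and

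$$W'=\tfrac12(A-z)^{-1/2}(z-B)^{-1}(A-z)^{1/2}W.$$

The condition number of $A-z$ stays bounded, so $W=I+O(\varepsilon^{-1})$. Thus $2\varepsilon^{-1/2}\Phi_{1/2}\to\Sigma^{-1/2}$. The reversed bridge likewise gives $2\varepsilon^{-1/2}\Phi_{1/2}\Phi_1^{-1}\to\Sigma'^{-1/2}$, and the second limit follows.

If the covariances commute, $\Phi_1$ is positive and diagonal in a common eigenbasis, so it equals $T$. Otherwise $\Sigma'^{1/2}\Sigma^{-1/2}$ is not symmetric. The analytic function $\Phi_1-T$ is then nonzero for large $\varepsilon$, so it has finitely many zeros on $[0,\infty)$. ∎

## Appendix B: Proof of Theorem 3

### B.1 Planar Pairs

Blocks of size one are immediate. On a block of size two, write $\Phi_t\Sigma^{1/2}=S_tO_t$, with $S_t=\Sigma_t^{1/2}$ and $O_t\in SO(2)$. Let $\Omega=\dot O O^\top$.

Equation (PF) reads $\dot S+S\Omega=LS$. Subtracting the transpose gives $S\Omega+\Omega S=[L,S]$. By (3),

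$$S[L,S]+[L,S]S=[L,\Sigma_t]=C^\top-C.$$

Every skew $2\times2$ matrix $W$ satisfies $SW+WS=(\operatorname{tr}S)W$. Hence $\Omega=(C^\top-C)/(\operatorname{tr}S)^2$. Since $(\operatorname{tr}S)^2=\operatorname{tr}\Sigma_t+2\sqrt{\det\Sigma_t}$, this proves (5).

### B.2 Preliminaries for Non-Planar Pairs

The flow respects the decomposition into irreducible blocks. We may therefore assume that the pair is irreducible and $d\ge3$.

The entries of $A$ and $B$ are analytic and semialgebraic in $\varepsilon\in(0,\infty)$. This yields the following principle.

> (∗) A polynomial in these entries that is nonzero for one $\varepsilon$ vanishes for only finitely many $\varepsilon$.

By (7), the spectra of $A$ and $B$ are disjoint for large $\varepsilon$. Applying (∗) to the resultant of the characteristic polynomials, we discard finitely many $\varepsilon$ and **assume that the spectra are disjoint**.

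At an eigenvalue $u$ of $A$ or $B$, the residue of $R$ is $\frac12P_u$, where $P_u$ is the spectral projection. Its eigenvalues do not differ by a nonzero integer. There is therefore a local fundamental matrix

$$F(z)(z-u)^{P_u/2},\qquad F\text{ holomorphic},\quad F(u)=I.\tag{8}$$

So the local monodromy $\gamma_u$ is an involution whose $(-1)$-eigenspace has dimension $\operatorname{rank}P_u$. At infinity, $R=I/z+O(z^{-2})$, so $Y/z$ is holomorphic and invertible. We identify solutions with their values at $z=0$.

**Lemma B.1.** *A subspace of $\mathbb C^d$ is $\Gamma$-invariant if and only if it is invariant under $A$ and $B$.*

*Proof.* One direction is clear. Let $\mathcal S$ be $\Gamma$-invariant, with a basis of solutions $y_1,\dots,y_k$. Let $e_u$ be the multiplicity of $-1$ for $\gamma_u$ on $\mathcal S$, and put $e(\mathcal S)=\sum_ue_u$. By (8),

$$y_1\wedge\dots\wedge y_k\,\prod_u(z-u)^{-e_u/2}$$

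is single-valued and entire. It is thus a polynomial of degree $k-e(\mathcal S)/2$, and $e(\mathcal S)\le2k$.

Apply this inequality to the orthogonal space $\mathcal S^\perp\cong(\mathbb C^d/\mathcal S)^*$ for the invariant form. It gives $2d-e(\mathcal S)\le2(d-k)$. Hence $e(\mathcal S)=2k$, the polynomial is constant, and $Y(z)\mathcal S=\mathcal S$. It follows that $R(z)$ preserves $\mathcal S$, and so do all the $P_u$. ∎

**Lemma B.2.** *Every abelian normal subgroup $N$ of $\Gamma$ has at most $(2d)^d$ elements.*

*Proof.* Let $\mathcal W\subseteq\mathbb C^d$ be an irreducible invariant subspace, of dimension $n$. Real irreducibility gives $\mathbb C^d=\mathcal W$ or $\mathbb C^d=\mathcal W\oplus\overline{\mathcal W}$.

We have $n\ge3$. Indeed, the only other possibility is $n=2$, $d=4$. Two Hermitian $2\times2$ matrices are real in a suitable basis, and the real parts of that basis would span a proper invariant subspace of $\mathbb R^4$.

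It suffices to show that $N$ is simultaneously diagonalizable on each such $\mathcal W$, with eigenvalues that are $2n$-th roots of unity. We restrict everything to $\mathcal W$, and write $m_u$ for the multiplicity of $u$ there.

**The covering curve.** By Clifford's theorem, $\mathcal W=\mathcal W_1\oplus\dots\oplus\mathcal W_k$ is a sum of joint eigenspaces of $N$, each of dimension $m=n/k$. The group $\Gamma$ permutes them transitively, and the stabilizer of $\mathcal W_1$ acts irreducibly on $\mathcal W_1$.

This permutation action defines a connected cover $X\to\mathbb P^1$ of degree $k$ and genus $g_X$. Its ramification is simple, since $\gamma_u^2=I$. The solutions in $\mathcal W_1$ form a local system on $X$ minus finitely many points, whose monodromy is the action of the stabilizer.

The local monodromy of this system is trivial at ramification points and over infinity. At any other point $p$ above some $u$, it is an involution, with $(-1)$-multiplicity $e_p$, say. Each ramification point above $u$ contributes $m$ to the $(-1)$-multiplicity of $\gamma_u$. The Riemann–Hurwitz formula therefore gives

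$$2km=\sum_um_u=m(2k+2g_X-2)+\sum_pe_p .$$

Thus $\sum_pe_p=2m(1-g_X)$, and $g_X\le1$.

If $g_X=0$, the monodromy of the local system is generated by involutions, so its determinants are $\pm1$. The scalars by which $N$ acts on $\mathcal W_1$ are then $2m$-th roots of unity. The same holds on every $\mathcal W_i$, as required.

**Genus one: counting zeros.** Suppose $g_X=1$. All $e_p$ vanish, so the local system extends to $X=\mathbb C/\Lambda$. It is irreducible and $\Lambda$ is abelian, so $m=1$. There are then exactly $m_u$ ramification points above $u$.

A solution $y$ spanning $\mathcal W_1$ is meromorphic in the coordinate $\zeta\in\mathbb C$, and translations by $\Lambda$ multiply it by constants. A nonzero scalar function with this property has equally many zeros and poles modulo $\Lambda$, because its logarithmic derivative is elliptic.

For $Av=av$ with $0\ne v\in\mathcal W$, set $\phi=v^*y/(z-a)$. Since $A$ is Hermitian, (4) gives

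$$\frac{d\phi}{dz}=\frac{v^*(z-B)^{-1}y-\phi}{2(z-a)}=\frac{v^*Ky}{2(z-a)}.\tag{9}$$

This is not identically zero, because the branches of $y$ span $\mathcal W$ and $K$ is invertible.

By (8), $v^*y$ vanishes at every point above $a$. So $\phi$ can only have poles at the $m_a$ ramification points above $a$, and these are simple. Choose $v$ in the $m_a$-dimensional eigenspace so that $m_a-1$ of these poles disappear. Then $d\phi/d\zeta$ has at most two zeros.

On the other hand, (9) is finite above every other eigenvalue of $A$. Hence $d\phi/d\zeta$ vanishes at the $n-m_a$ ramification points there. We conclude that $n-m_a\le2$ for every eigenvalue of $A$. The same argument applies to $B$.

**Genus one: the remaining case.** Two orthogonal projections $P,Q$ always have a common invariant subspace of dimension at most two: take $\operatorname{span}(x,Px)$ for an eigenvector $x$ of $P+Q$. So one of our matrices, say $A$, has at least three distinct eigenvalues. The inequalities above force $n=3$ and a simple spectrum.

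Let $p_1,p_2,p_3$ be the ramification points above this spectrum, and let $\phi_1,\phi_2,\phi_3$ be the corresponding functions. Each $\phi_i$ has a single pole, at $p_i$, and its critical points are exactly the other two $p_j$.

The quotient $\phi_i(\zeta+p_i)/\phi_1(\zeta+p_1)$ is elliptic with at most one simple pole, hence constant. Therefore the set $\{p_j-p_i:j=1,2,3\}$ does not depend on $i$. It is thus a subgroup of order three, and $p_2+p_3=2p_1$.

Finally, $d\log\phi_1/d\zeta$ is elliptic, with zeros $p_2,p_3$ and poles $p_1,q$, where $q$ is the zero of $\phi_1$. Abel's theorem gives $q=p_2+p_3-p_1=p_1$. A zero cannot coincide with a pole, so $g_X\ne1$. ∎

### B.3 The Proof

The use of Jordan's theorem in Step 1 follows Singer (1981). Detecting monodromy through invariant tensors is the idea behind Larsen's alternative (Katz, 2004).

**Step 1: a closed form forces a bounded group.** Suppose that $\Phi_t$ has a closed form, so that $G^0$ is solvable. By Lemma B.1, $G$ acts completely reducibly, and hence so does its normal subgroup $G^0$. The Lie–Kolchin theorem makes $G^0$ diagonalizable.

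Thus $\Gamma\cap G^0$ is abelian, normal and of finite index. Lemma B.2 shows that $\Gamma$ is finite. Jordan's theorem and a second use of the lemma give

$$|\Gamma|\le N_d:=J(d)(2d)^d.$$

Let $\mu_k(\varepsilon)$ be the dimension of the space of $\Gamma$-invariants in $(\mathbb C^d)^{\otimes k}$. Orthogonal matrices of finite order have real trace. So, for every even $k$,

$$\mu_k(\varepsilon)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}(\operatorname{tr}\gamma)^k\ge\frac{d^k}{N_d}.\tag{10}$$

**Step 2: few invariants at large noise.** For large $\varepsilon$, the unit circle separates the two spectra. Writing $Y=z^{1/2}W$ and $z=e^{i\theta}$, we get

$$\partial_\theta W=\frac i2\sum_{j\ge1}\big(A^je^{-ij\theta}-B^{-j}e^{ij\theta}\big)W.$$

Over one period, the first term of the Picard series vanishes, and the second is $-\frac{\pi i}2[A,B^{-1}]+O(\varepsilon^{-4})$. By (7), the monodromy around the circle is conjugate to

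$$-I+\frac{\pi i}{2\varepsilon^2}[\Sigma,\Sigma']+O(\varepsilon^{-3}).$$

The matrix $i[\Sigma,\Sigma']$ is Hermitian, traceless and nonzero. Hence, for some large $\varepsilon_0$, the group contains an element $\gamma$ whose eigenvalues do not all have the same modulus.

Let $\xi_1,\xi_2,\dots$ be independent and uniform on the list of log-moduli of these eigenvalues. Bounding the multiplicity of the eigenvalue $1$ of $\gamma^{\otimes k}$ and applying the central limit theorem, we obtain

$$d^{-k}\mu_k(\varepsilon_0)\le\mathbb P(\xi_1+\dots+\xi_k=0)\longrightarrow0.$$

Fix an even $k$ with $\mu_k(\varepsilon_0)<d^k/N_d$.

**Step 3: other noise levels.** Invariant tensors correspond to single-valued solutions of the $k$-th tensor power of (4). These solutions are bounded near each finite singular point and are $O(z^k)$ at infinity. They are therefore exactly the polynomial solutions of degree at most $k$.

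After clearing the denominator $\det(z-A)\det(z-B)$, we see that $\mu_k(\varepsilon)$ is the nullity of a matrix whose entries are polynomials in those of $A$ and $B$. Apply (∗) to a largest nonvanishing minor at $\varepsilon_0$. For all but finitely many $\varepsilon$, this gives

$$\mu_k(\varepsilon)\le\mu_k(\varepsilon_0)<d^k/N_d.$$

By (10), there is no closed form at these noise levels. ∎

## Appendix C: Proof of Theorem 4

Since $A$ has simple spectrum, the pair is also irreducible over $\mathbb C$. By (8) and Lemma B.1, $\Gamma$ is irreducible and generated by orthogonal reflections. We normalize their roots by $\langle r,r\rangle=1$ for the invariant form, and write $x\wedge y=x\langle y,\cdot\rangle-y\langle x,\cdot\rangle$.

**Infinite groups.** We show that $G=O(d,\mathbb C)$ if $\Gamma$ is infinite. Dichotomies of this kind go back to Deligne (1980, §4.4), and we include a proof.

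The Lie algebra $\mathfrak g$ of $G$ is nonzero and the roots span $\mathbb C^d$. Choose a root $r$, with reflection $\gamma$, such that $\mathfrak gr\ne0$. Put $\mathcal S=\mathbb Cr\oplus\mathfrak gr$. For $Z\in\mathfrak g$ and $x,y\in\mathfrak gr$,

$$Z-\gamma Z\gamma=2\,Zr\wedge r,\qquad[x\wedge r,y\wedge r]=-x\wedge y.$$

Hence $\Lambda^2\mathcal S\subseteq\mathfrak g$. The element $Z_0=Z-Zr\wedge r$ annihilates $r$, so $Z_0x=[Z_0,x\wedge r]r\in\mathfrak gr$. Thus $\mathcal S$ is $\mathfrak g$-invariant.

As $G^0$ acts completely reducibly, the radical of the form on $\mathcal S$ has a $\mathfrak g$-invariant complement $\mathcal S'$ in $\mathcal S$. Pick $y\in\mathcal S'$ with $\langle r,y\rangle=1$. Any $x$ in the radical satisfies $x=(x\wedge r)y\in\mathcal S'$, so $x=0$. Therefore $\mathcal S$ is nondegenerate.

For any generating reflection $\gamma'$, the space $\gamma'\mathcal S$ is nondegenerate and $\mathfrak g$-invariant. Being invariant under $\mathfrak{so}(\mathcal S)$, it splits along $\mathcal S\oplus\mathcal S^\perp$. Its intersection with $\mathcal S$ is thus nondegenerate and invariant. This intersection is nonzero because $\dim\mathcal S\ge2$, so it equals $\mathcal S$. Irreducibility now gives $\mathcal S=\mathbb C^d$, and $G=O(d,\mathbb C)$.

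**Finite groups.** If $\Gamma$ is finite, it is an irreducible Coxeter group. Fix a real eigenvector $v$ of $A$, with eigenvalue $a$. Taking one root for each reflection of $\Gamma$, set

$$\Delta(z)=\prod_r\Big(\frac{v^\top Y(z)r}{z-a}\Big)^2.$$

This function is single-valued, rational and finite at infinity. No factor vanishes identically, since the orbit of each root spans $\mathbb C^d$.

By (8), $\Delta$ vanishes at each eigenvalue of $B$. It vanishes to order at least three at each eigenvalue $a'\ne a$ of $A$, since $v^\top P_{a'}=0$. This gives at least $4d-3$ zeros.

Its only possible pole is $a$. The order there is at most the number of reflections whose roots are not orthogonal to the root of $\gamma_a$. That number is $2d-1$ in type $A_d$, at most $4d-5$ in type $B_d$, and $4d-7$ in type $D_d$. Each is less than $4d-3$, so only the six exceptional types remain.

Item 1 follows because $SO(d,\mathbb C)$ is not solvable. Under the hypothesis of item 2, (7) and (∗) make the $2d$ eigenvalues distinct for all but finitely many $\varepsilon$. By Theorem 3, $\Gamma$ is finite for only finitely many of these. ∎

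## Appendix D: Proof of Theorem 5

### D.1 A Family of Bridges

For $k>1$ and $0<g<\frac12$, let $n$ be the unit vector with positive entries given by

$$n_1^2=\nu:=\frac{2-8g^2}{5(1-g^2)},\qquad n_2=gn_3,\qquad n_3^2=\frac3{5(1-g^2)}.$$

Put $w=2n_2n_3$, so that $\nu+gw=\frac25$. Define

$$A=\begin{pmatrix}-k&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad S=I-2nn^\top,\qquad B=-SAS.$$

Assume for now that

$$\alpha:=-n^\top An=k\nu-w>0,\qquad\beta:=n^\top A^{-1}n=w-\nu/k>0.\tag{11}$$

The matrix $D=B-A$ acts as $2\alpha$ on $n$, and as the compression of $-2A$ on $n^\perp$. Since $A$ has one positive eigenvalue and $\beta>0$, it is negative definite on $n^\perp$. Thus $D\succ0$.

Adding a large multiple of $I$ to both $A$ and $B$ only translates $z$. By Theorem 1, the pair therefore comes from a bridge with $\varepsilon=1$.

In an orthonormal eigenbasis of $A$, no coordinate of $n$ vanishes, so no entry of $S$ has modulus one. Hence $A$ and $B$ have no common eigenvector, and the pair is irreducible.

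### D.2 A Moving Frame

Put $M=D^{-1}$, $p=1/(2\beta)$, $q=1/(2\alpha)$, $h=An+\alpha n$ and $b=(e_2-n_2n)/n_3$. Then $H:=\frac12(A+B)=hn^\top+nh^\top$, and

$$Mn=qn,\qquad Mb=pA^{-1}n-\frac{e_3}{2n_3},\qquad Mh=pA^{-1}n-\frac n2.$$

Also $h^\top b=1+g\alpha$ and $b^\top Db=4g+2g^2\alpha$.

Normalize a fundamental matrix by $Y^\top KY=I$. Then

$$YY^\top=(z-H)M(z-H)-D/4,\qquad Y'Y^\top=M(z-H).$$

As bilinear forms evaluated on the vectors $(b,n)$, these two matrices are

$$\begin{pmatrix}pz^2+q&-(p+q)z\\-(p+q)z&qz^2+p\end{pmatrix},\qquad\begin{pmatrix}pz&\frac g2-p\\-\frac g2-q&qz\end{pmatrix}.$$

Let $f_1=b+zn$, $f_2=zb+n$ and $f_3=(n_3,0,-n_1)^\top$. The vector $f_3$ is orthogonal to $b$ and $n$. Using $(z-B)^{-1}=S(z+A)^{-1}S$, we find

$$f_3^\top Kf_3=\frac{2kn_3^2}{z^2-k^2},\qquad f_1^\top Rf_3=-\frac{n_1n_3(k+g)z}{z^2-k^2},\qquad f_2^\top Rf_3=-\frac{n_1n_3k(1+gk)}{z^2-k^2}.$$

It follows that the rows

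$$E_1=\frac{f_1^\top Y}{\sqrt q\,(z^2-1)},\qquad E_2=\frac{f_2^\top Y}{\sqrt p\,(z^2-1)},\qquad E_3=\frac{f_3^\top KY}{\sqrt{f_3^\top Kf_3}}$$

form a matrix with $EE^\top=I$, and that

$$(z^2-1)\big(E_1'E_2^\top,\ E_1'E_3^\top,\ E_2'E_3^\top\big)=-\left(\frac g{2\sqrt{pq}},\ \frac{n_1(k+g)z}{\sqrt{2kq(z^2-k^2)}},\ \frac{n_1k(1+gk)}{\sqrt{2kp(z^2-k^2)}}\right).$$

Now set $x=k^2$, $\lambda=(x-1)/(z^2-1)$ and $(\lambda_1,\lambda_2,\lambda_3)=(0,1-x,1)$. The equations become

$$\frac{dE_i}{d\lambda}=\sum_j\frac{V_{ij}}{\sqrt{\lambda-\lambda_i}\sqrt{\lambda-\lambda_j}}\,E_j,\tag{12}$$

where $V$ is constant and skew. Its invariants $a_0=V_{12}^2$, $a_1=-V_{23}^2$, $a_2=-V_{13}^2$ and $\rho=V_{12}V_{23}V_{31}/a_0$ are

$$a_0=\frac{g^2\alpha\beta}4,\quad a_1=\frac{\nu\beta k(1+gk)^2}{4(k^2-1)},\quad a_2=\frac{\nu\alpha(k+g)^2}{4k(k^2-1)},\quad\rho=\frac{\nu(k+g)(1+gk)}{2g(k^2-1)}.\tag{13}$$

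They determine $V$ up to changing the signs of the $E_i$. Whether or not (11) holds, the expressions (13) satisfy

$$a_1a_2=\rho^2a_0,\qquad a_1+a_2-a_0=\tfrac14(\nu+gw)^2=\tfrac1{25}.\tag{14}$$

It remains to find $(k,g)$ satisfying (11) for which (12) has algebraic solutions.

### D.3 A Curve of Systems with Finite Monodromy

The rows $E_i/\sqrt{\lambda-\lambda_i}$ solve the Fuchsian system

$$(\lambda-\operatorname{diag}(\lambda_i))\,\psi'=(V-\tfrac12I)\psi.$$

In the coordinate $\sqrt{\lambda-\lambda_i}$, equation (12) is regular. It is also invariant under changing the signs of this coordinate and of $E_i$ together. So the monodromy of $\psi$ is generated by the reflections in the unit vectors $r_i=E_i(\lambda_i)$.

By Schlesinger's theorem, this monodromy is constant up to conjugation along any deformation satisfying

$$dV_{ij}=V_{il}V_{lj}\,d\log\frac{\lambda_l-\lambda_j}{\lambda_l-\lambda_i},\qquad\{i,j,l\}=\{1,2,3\};$$

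see Dubrovin (1996). When the $a_i$ are nonzero and $a_1+a_2-a_0$ is constant, these equations say

$$da_0=2\rho a_0\,d\log x,\qquad da_1=2\rho a_0\,d\log(x-1).\tag{15}$$

For $\frac13<s<\frac1{\sqrt5}$, put $Q_\pm=4s\pm(1-s^2)$ and $\omega=(1-s^2)(9s^2-1)$. We take the parametrization

$$x=\frac{(1-s)^5(1+3s)^3Q_-}{(1+s)^5(3s-1)^3Q_+}=1+\frac{256s^5(1-5s^2)}{(1+s)^5(3s-1)^3Q_+}$$

from Dubrovin and Mazzocco (2000), and set

$$a_0=\frac{(1-5s^2)^2}{100\,\omega},\quad a_1=\frac{Q_-^2}{400s(1+s)(3s-1)},\quad a_2=\frac{Q_+^2}{400s(1-s)(1+3s)},\quad\rho=\frac{Q_+Q_-}{40s(1-5s^2)}.\tag{16}$$

These positive functions satisfy $a_1a_2=\rho^2a_0$ and $a_1+a_2-a_0=\frac1{25}$. They also satisfy (15), because

$$\frac{d\log x}{ds}=-\frac{1280s^4}{\omega Q_+Q_-},\qquad\frac{da_0}{ds}=-\frac{16s^3(1-5s^2)}{25\omega^2},\qquad\frac{da_1}{ds}=-\frac{(1-s)^3(1+3s)Q_-}{400s^2(1+s)^2(3s-1)^2}.$$

The numbers $(r_ir_j^\top)^2$ are therefore independent of $s$. We compute them in the limit $s\to1/\sqrt5$, continuing $E$ along the upper side of the real axis. In this limit $\lambda_2\to0$, $V_{12}=O(|\lambda_2|)$, and $V\to V^0$ with

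$$25a_1\to\frac{5-\sqrt5}{10},\qquad25a_2\to\frac{5+\sqrt5}{10}.$$

The $L^1$ norm of the coefficient of (12) on $[\lambda_2,0]$ tends to zero. On $[0,1]$, the coefficient converges in $L^1$ to $V^0/\sqrt{\lambda(\lambda-1)}$. Hence $E(\lambda_2)E(0)^\top\to I$, and $E(1)E(0)^\top$ tends to $\exp(-i\pi V^0)$, a real rotation by $\pi/5$. This gives

$$r_1r_2^\top=0,\qquad(r_1r_3^\top)^2=\frac{5+\sqrt5}{10}\sin^2\frac\pi5=\cos^2\frac\pi3,\qquad(r_2r_3^\top)^2=\frac{5-\sqrt5}{10}\sin^2\frac\pi5=\cos^2\frac{2\pi}5.$$

The pairwise products of the three reflections have orders $2$, $3$ and $5$. The reflections thus generate a quotient of the icosahedral Coxeter group $H_3$, which is finite. So (12) has algebraic solutions along the whole curve (16).

### D.4 The Curve Meets the Family

For $s\in[0.36,0.4]$, let $k=\sqrt{x(s)}$. In (13),

$$\rho=\frac{\nu\,[\,k^2+1+k(g+1/g)\,]}{2(k^2-1)}$$

decreases strictly from $\infty$ to $0$ as $g$ runs through $(0,\frac12)$. So a unique $g(s)$, continuous in $s$, makes it agree with $\rho$ in (16). At the endpoints, direct substitution gives:

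| $s$ | $x$ (rounded) | $g(s)$ lies in | $a_1$ from (13) | $a_1$ from (16) |
|---|---|---|---|---|
| $0.36$ | $100.002$ | $(0.213,\,0.214)$ | $<0.0201$ | $>0.0207$ |
| $0.40$ | $5.9940$ | $(0.240,\,0.241)$ | $>0.0173$ | $<0.0129$ |

By the intermediate value theorem, the two values of $a_1$ agree at some $s$. Numerically, $s\approx0.364$, $k\approx7.9$ and $g\approx0.218$.

On this interval, the function $a_1$ in (16) is decreasing and less than $\frac1{25}$. Hence $a_2>a_0$ and $\rho^2>a_1$. The relations (14) are then a nonsingular linear system for $(a_0,a_2)$, so all four invariants in (13) and (16) agree.

In particular $a_1,a_2>0$, which is (11). For these parameters $E$ is algebraic, and therefore so are $Y$ and $\Phi_t$. ∎
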